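# Non-uniform Consistency of Online Learning via Error Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning from i.i.d. instances, where the learner must stop making errors with probability 1. Wu and Santhanam (2021) proved that, on a separable instance space, a binary class can be learned in this sense exactly when it is countable up to null sets. We give a proof of a few lines. If a learner is run against two essentially different targets on the same sample, the two sets of steps at which it errs are almost surely different. Since there are only countably many finite sets of steps, countability follows from additivity of probability. The argument also covers countable label spaces, and shows that separability is unnecessary.

**Keywords:** Online Learning, Finitely Many Errors, Effective Countability, Error Sets

## 1. Introduction

Let $\mathcal H$ be a known class of binary functions on a space $\mathcal X$, and let $h\in\mathcal H$ be an unknown target. Instances $X_1,X_2,\ldots$ arrive one at a time. On seeing $X_n$, a learner predicts $h(X_n)$ and is then told the correct value. We ask for which classes the learner can eventually stop being wrong.

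Littlestone (1988) answered this question when the instances are adversarial and one error bound must serve all targets. The theory of inductive inference lets the number of errors depend on the target; see Gold (1967) and the survey of Zeugmann and Zilles (2008). Wu and Santhanam (2021) studied this weaker requirement for instances drawn i.i.d. from a distribution $\mu$. They call $\mathcal H$ *eventually almost surely* (eas) online learnable if a single learner makes finitely many errors with probability 1 against each target. Their main result (Theorem 7 there) is that, for a separable $\sigma$-algebra on $\mathcal X$, this holds if and only if $\mathcal H$ is *effectively countable*, that is, countable once functions equal $\mu$-almost everywhere are identified.

The substance of the theorem is the necessity of countability, which they prove in three steps.

1. The class is covered by subclasses $\mathcal H_n$, consisting of the targets for which an error after step $n$ has probability at most $1/4$.
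2. A two-point lower bound, using a random target and Fubini's theorem, shows that each $\mathcal H_n$ is uniformly separated in the distance $\mu\{g\ne h\}$.
3. Separability supplies a countable dense family of functions, into which each $\mathcal H_n$ is injected.

The earlier version for $\mathbb R^d$ in Wu and Santhanam (2020) also uses a decomposition and this distance. Lu (2024, Proposition 20) sharpened sufficiency to an error bound that depends only on the target, but relies on the original theorem for necessity. We know of no other proof of necessity.

**Characterization** We replace the three steps with one observation. Run the learner against every target *on the same sample*, and record the set of steps at which it errs. At the first instance where two targets disagree, it errs on exactly one of them. Hence the events "the error set is $F$" are almost surely disjoint for inequivalent targets, and only countably many of them can have positive probability. No distance, dense family, random target or exchange of integrals is needed, and the theorem holds on every probability space.

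The ingredients are familiar. That a learner's error times determine the labels underlies the expert construction of Ben-David et al. (2009), and is used for random instances by Wu et al. (2022, Lemma 8). Those constructions cover label sequences by experts that depend on the history, and which expert follows a given target varies with the sample. Our contribution is to combine this encoding with the textbook fact that a disjoint family of events of positive probability is countable, which bounds the class itself. For sufficiency we use Gold's identification by enumeration, as does Lu (2024), and claim no novelty.

**Countable label spaces** If the correct label is recorded with each error, the same argument proves the multi-class characterization of Wu and Santhanam (2021, Theorem 11), again without separability.

## 2. Problem setup

Let $(\mathcal X,\mathcal F,\mu)$ be an arbitrary probability space, and let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$. Until Section 4 the label space is $\mathcal Y=\{0,1\}$. A class $\mathcal H$ is a set of measurable functions $\mathcal X\to\mathcal Y$, and a *strategy* is a measurable map
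$$\Phi:(\mathcal X\times\mathcal Y)^*\times\mathcal X\to\mathcal Y.$$

The *error set* of $\Phi$ against a target $h$ is the random set
$$M_h=\Big\{n\ge1:\ \Phi\big((X_i,h(X_i))_{i<n},\,X_n\big)\ne h(X_n)\Big\}.$$
All the sets $M_h$ are defined from the same sequence $X_1,X_2,\ldots$. Each $\{n\in M_h\}$ is an event. Hence so are $\{M_h=F\}$, $\{M_g=M_h\}$ and $\{M_h\text{ is finite}\}$, which are built from these by countably many set operations.

**Definition 1** *A class $\mathcal H$ is* eas-online learnable *w.r.t. $\mu$ if some strategy satisfies $\Pr(M_h\text{ is finite})=1$ for every $h\in\mathcal H$.*

Call $g$ and $h$ *equivalent*, written $g\sim h$, if $\mu\{g\neq h\}=0$.

**Definition 2** *A class $\mathcal H$ is* effectively countable *w.r.t. $\mu$ if there are measurable functions $h_1,h_2,\ldots$ such that every $h\in\mathcal H$ is equivalent to some $h_m$.*

In other words, $\sim$ divides $\mathcal H$ into at most countably many classes.

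## 3. Binary label

We now prove the characterization.

**Theorem 3** *On any probability space $(\mathcal X,\mathcal F,\mu)$, a class $\mathcal H$ of measurable binary functions is eas-online learnable if and only if it is effectively countable.*

**Proof** *Sufficiency.* Take $h_1,h_2,\ldots$ as in Definition 2. Predict with the first $h_k$ that agrees with all labels seen so far, and predict 0 if there is none. This rule is measurable because the $h_k$ are. If the target is equivalent to $h_m$, then almost surely $h_m$ agrees with every label. In that case each error permanently rules out one of $h_1,\ldots,h_{m-1}$, so there are fewer than $m$ errors.

*Necessity.* Suppose $\Phi$ learns $\mathcal H$. Let $\mathcal H_0\subseteq\mathcal H$ contain one function from each equivalence class. We show that $\mathcal H_0$ is countable.

Let $g,h\in\mathcal H_0$ be distinct. Since $\mu\{g\ne h\}>0$, almost surely there is a first $n$ with $g(X_n)\ne h(X_n)$. At that step $\Phi$ receives the same input under both targets. It therefore makes the same prediction, which is wrong for exactly one of them. Thus
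$$\Pr(M_g=M_h)=0.\tag{1}$$

Fix a finite set $F\subset\mathbb N$. By (1), the events $\{M_h=F\}$, $h\in\mathcal H_0$, have pairwise null intersections, so at most $k$ of them have probability at least $1/k$.

Each $M_h$ is almost surely finite, and $\mathbb N$ has only countably many finite subsets. So every $h\in\mathcal H_0$ has $\Pr(M_h=F)>0$ for some finite $F$. Therefore
$$\mathcal H_0=\bigcup_{F\text{ finite}}\ \bigcup_{k\ge1}\ \big\{h\in\mathcal H_0:\ \Pr(M_h=F)\ge 1/k\big\}\tag{2}$$
is a countable union of finite sets. ■

The next example lies outside the scope of the original theorem.

**Example 1** *Let $I$ be uncountable, and let $\mathcal X=\{0,1\}^I$ carry the product of fair coin measures. Let $\mathcal H$ consist of the coordinate maps $x\mapsto x_i$. Any two of them disagree with probability $1/2$. The class is thus uniformly separated but uncountable, so separation alone yields no contradiction here. By Theorem 3, $\mathcal H$ is not eas-online learnable.*

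The proof also gives a quantitative bound.

**Corollary 4** *For any strategy $\Phi$, any family $\mathcal H_0$ of pairwise inequivalent measurable binary functions, and any $n\ge0$,*
$$\sum_{h\in\mathcal H_0}\Pr\big(\Phi\text{ makes no error against }h\text{ after step }n\big)\le 2^n,$$
*where the sum denotes the supremum of its finite subsums.*

**Proof** The derivation of (1) applies to every strategy, and gives $\sum_h\Pr(M_h=F)\le1$ for each $F$. Add these inequalities over the $2^n$ subsets $F$ of $\{1,\ldots,n\}$. ■

In particular, the subclass $\mathcal H_n$ of the introduction, which the original proof shows to be countable, has at most $\frac43\cdot 2^n$ members up to equivalence.

**Remark 5** *Necessity used only two features of the model: inequivalent targets almost surely disagree on some instance, and a prediction depends on the target only through earlier labels. It therefore also holds for randomized learners, by using the same random seed against every target, and for learners who see the entire instance sequence in advance.*

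## 4. Multi-class label

Now let $\mathcal Y$ be any nonempty measurable space. Let $\ell:\mathcal Y\times\mathcal Y\to\{0,1\}$ be a measurable symmetric loss with $\ell(y,y)=0$, and let $M_h$ be the set of steps with loss 1. Definition 1 is unchanged. In Definition 2 we now require that every $h\in\mathcal H$ satisfy $\ell(h_m(x),h(x))=0$ for some fixed $m$ and $\mu$-almost every $x$. A countable label space is given the discrete $\sigma$-algebra.

**Theorem 6** *On any probability space, a class that is effectively countable w.r.t. $\mu$ and $\ell$ is eas-online learnable. The converse holds when $\mathcal Y$ is countable and $\ell(y,y')=1\{y\ne y'\}$.*

**Proof** For sufficiency, predict with the first $h_k$ that has zero loss on all past examples, and with a fixed label if there is none. For each target, some $h_m$ almost surely has zero loss at every step. Each error then permanently rules out an index below $m$.

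For necessity, take $\Phi$ and $\mathcal H_0$ as in the proof of Theorem 3, and put
$$R_h=\{(n,h(X_n)):\ n\in M_h\}.$$
This is almost surely a finite subset of the countable set $\mathbb N\times\mathcal Y$.

For distinct $g,h\in\mathcal H_0$, almost surely there is a first $n$ with $g(X_n)\ne h(X_n)$. The common prediction at that step is wrong for at least one target, say $h$. Then $(n,h(X_n))$ belongs to $R_h$. It does not belong to $R_g$, because $g(X_n)\neq h(X_n)$. Hence $\Pr(R_g=R_h)=0$.

It follows that, for each finite $F\subset\mathbb N\times\mathcal Y$, at most $k$ targets have $\Pr(R_h=F)\ge1/k$. Every target satisfies this inequality for one of the countably many pairs $(F,k)$, so $\mathcal H_0$ is countable. ■

## 5. Discussion

The characterization comes from a counting constraint. Given the instances, a successful learner turns the infinite label sequence into a finite list of corrections, and inequivalent targets almost never share a list. The structure of the instance space plays no part.

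This also explains the two restrictions in the converse of Theorem 6. With uncountably many labels there are uncountably many lists, and indeed the constant functions into $[0,1]$ can be learned with at most one error. With a general loss, one prediction can be acceptable for two different labels, so the list no longer determines the label sequence. The ternary counterexample of Wu and Santhanam (2021, Example 2) has exactly this feature. Our argument does not address their conjectured characterization for general losses.
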